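# Locating Susceptible-Infected Cascades with Unknown Rates: A Quasi-Polynomial Law for Worst-Case Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Susceptible-Infected cascade starts at one of $n$ candidate vertices in a known network of bounded degree. In each round, every vertex is tested with probability $p$, and a test errs with probability $\epsilon<1/2$. We ask how many vertices must be infected, in the worst case over networks and transmission rates, before the cascade can be located. Put $\kappa=p(1-2\epsilon)^2$. Suppose that the rates are bounded above and below and are known only up to a fixed factor $1+\eta>1$, and that $\epsilon$ is bounded away from zero. We prove that for small $\kappa$ the answer is
$$\exp\left(\Theta\left(\frac{\log^2(1/\kappa)}{\log(1+1/\eta)}\right)\right)\log n .$$
The lower bound applies to every sequential procedure and uses graphs of maximum degree three. Hence no guarantee polynomial in $\kappa^{-1}\log n$ holds on all sparse networks. If the rates are known exactly, the exponent drops to $O(\log(1/\kappa)\log\log(1/\kappa))$.

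## I. Introduction

An outbreak in a large network has to be found before it can be contained. Early evidence usually comes from tests that are scarce and unreliable, and the outbreak grows while that evidence accumulates. The designer of a surveillance program therefore needs to know how the size of the outbreak at discovery depends on the amount and quality of testing.

Sridhar, Routtenberg and Poor [1] studied this problem for Susceptible-Infected (SI) cascades with heterogeneous rates on graphs of bounded degree. Their estimator needs only upper and lower bounds on the rates. When all neighborhoods of equal radius have polynomially related sizes, it locates the cascade among $n$ candidates after $\mathrm{poly}\log n$ infections. They treat the testing probability $p$ and the error probability $\epsilon$ as constants, and the bound produced by their proof is a fixed power of $\kappa^{-1}\log n$, where $\kappa=p(1-2\epsilon)^2$. This form is natural, since about $\kappa^{-1}\log n$ observations suffice to single out one of $n$ known patterns. One might hope that a better estimator achieves such a bound without the neighborhood condition.

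We show that no estimator does, and we determine the correct bound up to a constant in the exponent. Assume that the rates are known up to a fixed factor $1+\eta>1$ and that $\epsilon$ is bounded away from zero. For small $\kappa$, the worst-case number of infections is then $\exp(\Theta(\log^2(1/\kappa)))\log n$. So the dependence on $n$ in [1] improves to $\log n$ on every graph of bounded degree, but in that generality the dependence on $\kappa$ is superpolynomial. For example, with $\epsilon$ fixed and $p=1/\log n$, the best possible guarantee is $(\log n)^{\Theta(\log\log n)}$.

The cause is the uncertainty about the rates, however small the fixed value of $\eta$ may be. With known rates, our procedure achieves an exponent of smaller order on every graph of bounded degree.

### A. Related work

Apart from [1], the closest work is that of Sridhar and Poor [2], who found matching bounds on the time needed to locate a deterministic cascade in regular trees and lattices. There the source determines the infected set, whereas our lower bound relies on that set being unpredictable even when the source is given. The study of optimal estimators for SI cascades on general graphs is proposed in [1]. Zou et al. [3] consider quickest detection of spreading events, Meirom et al. [4] detect epidemics from a very noisy snapshot, and Hoffmann and Caramanis [5] show that noisy observations can make epidemics much harder to cure. We are not aware of an earlier quasi-polynomial law for cascade localization.

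Several of our tools are borrowed. Bounding a likelihood ratio through the overlap of two independent hidden sets is a standard method; see [6], [7]. The difficulty of detecting $\sqrt W$ weak signals among $W$ positions is familiar from sparse mixture testing [8]. Our procedure is a scan statistic over a family of low entropy, in the spirit of [9]. Concentration of passage times goes back to Kesten [10] and was studied on general graphs by Aldous [11]; we obtain the version we need from the standard Gaussian representation of exponential variables. The new ingredients are a network that repeats the sparse-mixture effect at many time scales, and a scan family showing that no network of bounded degree can do much worse.

### B. Paper organization

Section II fixes notation. Section III describes the model, the hard network and the procedure. Section IV states the results, and Section V lists open questions. Appendix A proves the lower bound, and Appendices B and C prove the upper bound.

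## II. Notation

Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. Graph distance is denoted by $\mathrm{dist}$. For a vertex set $S$ in a graph $H$, let $\partial_H S$ be the set of vertices of $H$ outside $S$ that have a neighbor in $S$, and let $H-S$ be the graph obtained by deleting $S$. Paths do not repeat vertices. Ties are broken by a fixed ordering of the vertices.

In the appendices, $o(1)$ refers to $\kappa\to0$ and is uniform in $n$. Implied constants may depend on the parameters declared fixed in the theorem being proved, but never on $n$, $\kappa$ or the graph.

## III. Models and Methods

### A. Cascade model

As in [1], $G$ is a known infinite connected graph of maximum degree at most $\Delta$. The source $v^*$ lies in a known set $U$ of $n\ge2$ vertices. Each edge $e$ has a known *nominal rate* $\mu_e\in[a,b]$, where $a>0$, and an unknown true rate
$$\lambda_e\in[\mu_e,(1+\eta)\mu_e].\tag{1}$$
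The setting of [1] is $\mu_e\equiv\lambda_{\min}$ and $1+\eta=\lambda_{\max}/\lambda_{\min}$. The case $\eta=0$ is that of known rates.

We use the first-passage representation of the SI process [1, Appendix A]. The edges carry independent $\mathrm{Exp}(1)$ *clocks* $\xi_e$, and crossing $e$ takes time $\xi_e/\lambda_e$. The infection time $\tau_x$ is the least passage time of a path from $v^*$ to $x$. The cascade at time $t$ is $\mathcal C(t)=\{x:\tau_x\le t\}$.

### B. Observation model

At each integer time $t\ge0$, each vertex $x$ emits a signal $Y_x(t)$. Given the cascade, the signals are independent. If $x\in\mathcal C(t)$, the signal has law $Q^+$, which gives probabilities $p(1-\epsilon)$, $p\epsilon$ and $1-p$ to the values $+1$, $-1$ and $0$. Otherwise it has law $Q^-$, in which $+1$ and $-1$ are exchanged. Here $0<p\le1$ and $0\le\epsilon<1/2$. Throughout,
$$\kappa=p(1-2\epsilon)^2,\qquad \ell=\log\frac1\kappa,\qquad r=\lceil\log n\rceil,\qquad\theta=\frac{\eta}{1+\eta}.$$

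A *procedure* consists of a stopping time $T$ for the signals and an output vertex $\hat v$ determined by the signals up to time $T$. Both may use independent randomness. A procedure knows everything about the model except the source and the true rates. Any event that mentions $\hat v$ includes the requirement $T<\infty$.

### C. A network in which the cascade hides

Fix $\lambda,\eta>0$ and $d\ge1$, and let $\kappa$ be small. Define
$$\rho=\theta^{1.01},\qquad s_j=\kappa^{-1/3}\rho^j,\qquad w=\kappa^{-1/6}\ell^2,$$
and let $k$ be the largest integer with $s_k\ge\ell w$. For $0\le j<k$, let $W_j$ be the power of two satisfying
$$\frac1{\ell\kappa s_j^2}\le W_j<\frac2{\ell\kappa s_j^2},$$
and set
$$L_j=\lceil(1+\eta)\lambda(s_j-s_{j+1})\rceil,\qquad q_j=\frac1{2\sqrt{W_j}}.$$
Informally, $s_j$ is the time left before a deadline when the cascade enters level $j$, and $w$ bounds all timing errors.

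*Amplifiers.* A *fan* of level $j$ is a complete binary tree with $W_j$ leaves, with a path of $L_j$ edges attached to each leaf. These paths are its *spokes*, and their far ends are its *tips*. An *amplifier* starts with one fan of level $0$. For $j<k-1$, every tip of level $j$ is the root of its own fan of level $j+1$. The tips of level $k-1$ are called *terminals*.

*The core.* There is an absolute constant $\phi_0>0$ such that, for every even order at least four, some 3-regular graph of that order has at least $\phi_0|S|$ edges leaving each set $S$ of at most half its vertices. For large orders this follows from [12], and for the finitely many others connectivity suffices. Take such a graph on $8r$ vertices and subdivide every edge once. The resulting *core* has $M=20r$ vertices, of which $12r$ have degree two. Call one of these the *entry* and the others *ports*. Join each port by an edge to the root of its own amplifier.

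*The network.* Take $n$ copies of this structure and an infinite ray. Join the entry of the $i$-th copy to the $i$-th vertex of the ray by a *tail*, which is a path of $\lceil d\ell(s_0+M)\rceil$ edges. The resulting graph $G$ is connected and has maximum degree three. Let $U$ be the set of entries. For $v\in U$, let $G_v$ be the component containing $v$ after the ray is deleted.

*The rates.* All nominal rates equal $\lambda$. In the proof, each spoke of level $j$ is independently labeled *fast* with probability $q_j$ and *slow* otherwise. Edges of fast spokes have rate $(1+\eta)\lambda$, and all other edges have rate $\lambda$.

### D. A procedure for arbitrary networks

The procedure has a tolerance $\delta\in(0,1/6)$ and two integer parameters. The first is
$$K=\lceil C_0(1+\ell)^2/\kappa\rceil,\tag{2}$$
where $C_0=C_0(\Delta,a,b,\eta,\delta)$ is large. The second, $J$, counts time scales and is specified in Lemma 7. Put $D=2\Delta K$, $R=4Jr$ and $h=\lfloor\log_\Delta K\rfloor$.

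*Kernels and blocks.* Let $H$ be an induced subgraph of $G$, and let $x$ be a vertex whose component in $H$ has at least $K$ vertices. We predict the first $K$ vertices that a cascade from $x$ would reach in $H$. Start with $S_1=\{x\}$. For $1\le i<K$ and $y\in\partial_HS_i$, let $\tau_i^\circ(y)$ be the minimum of $\sum_e\xi_e/\mu_e$ over paths from $x$ to $y$ whose vertices other than $y$ lie in $S_i$. Put
$$m_i=\min_{y\in\partial_HS_i}\mathbb E\sqrt{\tau_i^\circ(y)},$$
and obtain $S_{i+1}$ by adding a minimizer $y_i$ to $S_i$.

The *kernel* of $(H,x)$ is $S=S_K$. The *block* $B$ is the union of $S$ and the ball of radius $h-1$ around $x$ in $H$. Both sets are deterministic and do not depend on the true rates. We have $|S|=K$, $|B|\le2K$ and $|\partial_HB|\le D$.

*Programs.* A *program* from $v\in U$ consists of $R$ steps, grouped into $2r$ consecutive *phases* of $2J$ steps each. Start with $H_1=G$ and a list whose only entry is $v$. At step $i$, choose a position in the list. Its entry $x_i$ must be a vertex of $H_i$ whose component has at least $K$ vertices. Let $B_i$ be the block of $(H_i,x_i)$ and set $H_{i+1}=H_i-B_i$. Then append the vertices of $\partial_{H_i}B_i$ to the list, padded with blanks to exactly $D$ entries. The choices must obey two rules:

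1. The positions chosen at the first steps of successive phases are strictly increasing.
2. At every other step, the position is one of the last $D$ in the list.

*Stopping rule.* A *test set* is a union of $r$ of the kernels of a single program. These kernels are disjoint, so every test set has $rK$ vertices. Stop at the first integer time $T$ at which some test set $X$ satisfies
$$\sum_{x\in X}Y_x(T)\ge(1-\delta)\,p(1-2\epsilon)\,rK.\tag{3}$$
Output a uniformly random vertex $\hat v$ of that set.

## IV. Performance Analysis

For $\eta>0$, both bounds are expressed in terms of
$$\Phi=\frac{\log^2(1/\kappa)}{\log(1+1/\eta)}=\frac{\ell^2}{\log(1/\theta)}.$$
This quantity arises as follows. A predictable set of about $1/\kappa$ infected vertices is visible in the tests. To stay hidden, the cascade must leave such a set without filling it by the deadline. Its speed is known up to a factor $1+\eta$, so leaving uses up at least a fraction $1/(1+\eta)$ of the remaining time. In exchange, the cascade can multiply by a power of $1/\kappa$. This can be repeated on the order of $\ell/\log(1/\theta)$ times, for a total growth of $e^{\Theta(\Phi)}$.

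Our first result shows that this growth can occur.

**Theorem 1.** *Fix $\lambda,\eta>0$, $d\ge1$, $\delta\in(0,1)$ and $\epsilon_0\in(0,1/2)$. There is $\kappa_0>0$ such that the following holds whenever $\epsilon\ge\epsilon_0$, $\kappa\le\kappa_0$ and $n\ge2$. For every procedure on the network of Section III-C, there are a source $v^*\in U$ and rates $\lambda_e\in\{\lambda,(1+\eta)\lambda\}$ for which*
$$\mathbb P\Big(\mathrm{dist}(\hat v,\mathcal C(T))\le d(1+T)\ \text{ and }\ |\mathcal C(T)|\le e^{\Phi/25}\log n\Big)\le\delta+n^{-1/4}.$$

The notion of success here is weak. It is implied by $\hat v\in\mathcal C(T)$, and also by a guarantee $\mathrm{dist}(\hat v,v^*)\le dT$ of the kind proved in [1]. The theorem allows $p=1$ with $\epsilon$ near $1/2$, so the obstruction persists when every vertex is tested in every round. The networks contain both long paths and large binary trees, so they do not satisfy the neighborhood condition of [1] with constants independent of $\kappa$.

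Our second result shows that no network is much worse.

**Theorem 2.** *Fix $\Delta\ge3$, $0<a\le b$, $\eta\ge0$ and $\delta\in(0,1/6)$. There is a constant $C$ with the following property. For every graph, candidate set, source and rates as in Section III-A, and for all $p$ and $\epsilon$, with probability at least $1-6\delta$ the procedure of Section III-D satisfies $\hat v\in\mathcal C(T)$ and*
$$|\mathcal C(T)|\le\begin{cases}Ce^{3\Phi}\log n,&\eta>0,\\ Ce^{3\ell\log(2+\ell)}\log n,&\eta=0.\end{cases}$$

**Remark.** An infected vertex yields estimates of the form used in [1]. By [1, Proposition 1], with probability tending to one as $t_1\to\infty$, the cascade lies within distance $\beta t$ of $v^*$ for all $t\ge t_1$, where $\beta=3\Delta(1+\eta)b$. On this event, $\hat v\in\mathcal C(T)$ is within distance $\beta\max\{T,t_1\}$ of the source, and the ball of twice that radius around $\hat v$ contains $\mathcal C(T)$. Theorem 2 bounds the number of infections, not the size of this ball.

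Fix $\Delta\ge3$, $a$, $b$ and $\eta$. Let $N^*(n,p,\epsilon)$ be the least $N$ with the following property: for every choice of $G$, $U$ and nominal rates, some procedure achieves
$$\mathbb P\big(\hat v\in\mathcal C(T),\ |\mathcal C(T)|\le N\big)\ge0.9$$
for all sources in $U$ and all rates satisfying (1). Theorem 1 with $\lambda=a$ and $\delta=0.05$, together with Theorem 2 with $\delta=1/60$, gives the next two corollaries.

**Corollary 1.** *Fix $\eta>0$ and $\epsilon_0>0$. For $\epsilon\ge\epsilon_0$, all sufficiently small $\kappa$ and all $n\ge2$,*
$$N^*=e^{\Theta(\Phi)}\log n,$$
*with absolute implied constants.*

**Corollary 2.** *Fix $\epsilon\in(0,1/2)$ and let $p$ depend on $n$. For fixed $\eta>0$, the quantity $N^*$ is bounded by a polynomial in $\log n$ if and only if $\log(1/p)=O(\sqrt{\log\log n})$. For $p=1/\log n$,*
$$N^*=(\log n)^{\Theta(\log\log n)}\ \text{ if }\eta>0,\qquad N^*\le(\log n)^{O(\log\log\log n)}\ \text{ if }\eta=0.$$

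The construction also shows that a subpolynomial reduction in testing can hide an outbreak of polynomial size in a finite network.

**Corollary 3.** *Fix $\lambda,\eta>0$ and $\epsilon\in(0,1/2)$. There is a sequence of connected graphs of maximum degree three, with $\nu\to\infty$ vertices and with testing probabilities $p=\exp(-\Theta(\sqrt{\log\nu}))$, for which the following holds. For every procedure there are a source and rates in $\{\lambda,(1+\eta)\lambda\}$ such that the probability of outputting an infected vertex before $\nu^{1/2-o(1)}$ vertices are infected is $o(1)$.*

## V. Conclusion

For SI cascades whose rates are known up to a fixed factor greater than one, we determined the worst-case outbreak size under weak, noisy testing up to an absolute constant in the exponent. That constant lies between $1/25$ and $3$, and its value is open. For exactly known rates we have no matching lower bound, and $\mathrm{poly}(1/\kappa)\log n$ infections might suffice on every graph of bounded degree. Finally, our procedure examines up to $n^{O((1+\ell)^2)}$ test sets per round, and a faster procedure with the same guarantee would be of interest.

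## References

[1] A. Sridhar, T. Routtenberg, and H. V. Poor. Quickest inference of Susceptible-Infected cascades in sparse networks. *Proc. IEEE ISIT*, 102–107, 2023. arXiv:2302.05418.

[2] A. Sridhar and H. V. Poor. Quickest inference of network cascades with noisy information. *IEEE Trans. Inf. Theory*, 69, 2023. arXiv:2110.08115.

[3] S. Zou, V. V. Veeravalli, J. Li, and D. Towsley. Quickest detection of dynamic events in networks. *IEEE Trans. Inf. Theory*, 66, 2020.

[4] E. A. Meirom et al. Localized epidemic detection in networks with overwhelming noise. arXiv:1402.1263.

[5] J. Hoffmann and C. Caramanis. The cost of uncertainty in curing epidemics. arXiv:1711.00167.

[6] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36, 2008.

[7] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 38, 2010.

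[8] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 2004.

[9] E. Arias-Castro, E. J. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.*, 39, 2011.

[10] H. Kesten. On the speed of convergence in first-passage percolation. *Ann. Appl. Probab.*, 3, 1993.

[11] D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.

[12] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 9, 1988.

[13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A. Proofs of Theorem 1 and Corollary 3

Throughout this appendix $\kappa$ is sufficiently small, and the labels of the spokes are random and independent of the clocks. Lemmas 1–4 concern the copy containing the source. The amplifiers and the tail are attached by cut edges, so infection times in the core depend only on the clocks of the core. Let $t_0$ be the time at which $M/2$ core vertices are infected, and put
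$$t_*=t_0+s_0,\qquad u_x=(t_0-\tau_x)_+\quad\text{for }x\text{ in the core}.$$
We show that the cascade is large at the deadline $t_*$, although the signals up to that time reveal little about the source.

### A. Timing

The role of the core is to start many amplifiers at nearly the same time, with a precision that does not depend on $n$.

**Lemma 1.** *There is $g=g(\lambda)>0$ such that $\mathbb E\sum_{x\in\mathrm{core}}e^{gu_x/2}\le3M$.*

*Proof.* Let $S$ be a set of core vertices with $c$ outgoing core edges, and let $S_0$ consist of its original, non-subdivision vertices. At most $c$ edges leave $S_0$ in the original graph. A subdivision vertex in $S$ either has both neighbors in $S_0$ or meets an outgoing edge, so $|S|\le\frac52|S_0|+c$. The same holds for the complement of $S$. Therefore
$$\min\{|S|,M-|S|\}\le\Big(1+\frac5{2\phi_0}\Big)c.$$
Hence, when $j\le M/2$ core vertices are infected, the next core infection occurs at rate at least $gj$, where $g=\lambda/(1+5/(2\phi_0))$.

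Let $\sigma_i$ be the time of the $i$-th core infection. Given the order of infection, the waiting times are independent exponentials. For $i\le M/2$ we obtain
$$\mathbb Ee^{g(t_0-\sigma_i)/2}\le\prod_{j=i}^{M/2-1}\frac{2j}{2j-1}\le\prod_{j=i}^{M/2-1}\sqrt{\frac{4j+1}{4j-3}}\le\sqrt{\frac{2M}i}.$$
These bounds sum to at most $2M$. Each of the other $M/2$ vertices contributes $1$. ∎

A fan of level $j$ has at most $3W_jL_j$ vertices. Since $k=O(\ell)$ and $\log W_j=O(\ell)$, the number $A$ of vertices in an amplifier satisfies
$$\prod_{j<k}W_j\le A\le3kL_0\prod_{j<k}W_j=e^{O(\ell^2)}.\tag{4}$$

Call an amplifier *punctual* if, for every labeling and every vertex $y$ in it, the passage time from its port to $y$ is within $w$ of its mean under that labeling. This event depends only on the clocks of the amplifier and of the edge joining it to the port.

Each such passage time is a sum of $O(s_0)$ independent exponentials with rates at least $\lambda$. By Bernstein's inequality, it deviates from its mean by more than $w$ with probability at most
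$$2\exp(-c\min\{w^2/s_0,w\})=2e^{-c\ell^4}$$
for a constant $c>0$. The path to $y$ meets at most $k$ spokes, so a union bound over $2^kA$ cases gives
$$\mathbb P(\text{a given amplifier is not punctual})\le e^{-\ell^3}.\tag{5}$$

Call an amplifier *regular* if it is punctual and its port $x$ has $u_x\le w$. Call a fan or a terminal *active* if all spokes between it and the port are fast. In particular, the fan of level $0$ is active. Finally, let
$$\Omega=\{(y,t):t\in\mathbb Z,\ \tau_y\le t\le t_*\}.$$
This set indexes the signals up to time $t_*$ that have law $Q^+$.

**Lemma 2.** *There is a constant $C_1$ such that the following hold for every labeling.*

1. *In a regular amplifier, every vertex infected by time $t_*$ belongs to an active fan, and each active fan contributes at most $C_1/(\ell\kappa)$ pairs to $\Omega$.*
2. *In a punctual amplifier whose port is infected by time $t_0$, every active terminal is infected by time $t_*$.*

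*Proof.* A fast spoke of level $i$ has mean passage time $s_i-s_{i+1}$, plus a nonnegative rounding error of order one. The remaining edges on a path from the port contribute $O(\ell^2)=o(w)$ in total. The mean passage time from the port to the root of an active fan of level $j$ therefore lies in
$$[s_0-s_j,\ s_0-s_j+w].$$
The same holds for an active terminal, with $j=k$. In the setting of part 2, such a terminal is infected by time $t_0+s_0-s_k+2w\le t_*$, since $s_k\ge\ell w$.

For part 1, consider an active fan of level $j$ in a regular amplifier. Its root is infected no earlier than $t_*-s_j-2w$. Each of its vertices thus contributes at most $s_j+2w+1\le2s_j$ pairs. The whole fan contributes at most
$$6W_jL_js_j=O(W_js_j^2)=O(1/(\ell\kappa)).$$

Since $\rho<\theta$, the constant $\gamma=(1+\eta)(1-\rho)-1$ is positive. A slow spoke of this fan has mean passage time $L_j/\lambda\ge(1+\gamma)s_j$. Its tip is therefore infected no earlier than
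$$(t_0-w)+(s_0+\gamma s_j)-w\ge t_*+(\gamma\ell-2)w>t_*.$$
Every inactive fan lies at or beyond such a tip, which completes the proof. ∎

Let $\Pi$ be the number of tail edges crossed by time $t_*$. Define
$$Z=\Pi(t_*+1)+\sum_{x\in\mathrm{core}}(s_0+1+u_x)(1+AI_x),$$
where $I_x$ indicates that $x$ is the port of an amplifier that is not regular. The variable $Z$ depends only on the clocks. For every labeling, it bounds the number of pairs in $\Omega$ that come from the core, the tail and the irregular amplifiers.

Let $\mathcal E$ be the event that $Z\le M/(\ell\kappa)$ and that $\Pi+d(1+t_*)$ is less than the length of the tail.

**Lemma 3.** $\mathbb P(\mathcal E)=1-o(1)$.

*Proof.* Lemma 1 gives $\mathbb E\sum_xu_x=O(M)$. Since $t_0=u_{v^*}$, it also gives $\mathbb Et_0=O(M)$ and $\mathbb Et_0^2=O(M)$. The tail is independent of the core, so $\mathbb E[\Pi\mid t_*]\le\lambda t_*$. Hence
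$$\mathbb E[\Pi+d(1+t_*)]=O(s_0+M),\qquad\mathbb E[\Pi(t_*+1)]=O(s_0^2+M).$$
By Markov's inequality, the second condition in $\mathcal E$ fails with probability $O(1/\ell)$.

Punctuality is independent of the core. By (4) and (5), amplifiers that are not punctual contribute $O(s_0MAe^{-\ell^3})=o(M)$ to $\mathbb EZ$. For ports with $u_x>w$, we use
$$(s_0+1+u)\mathbf 1\{u>w\}=O\big(s_0e^{-gw/4}e^{gu/2}\big).$$
By Lemma 1, their amplifiers contribute $O(s_0MAe^{-gw/4})=o(M)$. The core itself contributes $O(s_0M)$. Altogether,
$$\mathbb EZ=O(s_0^2M)=O(\kappa^{-2/3}M)=o\big(M/(\ell\kappa)\big),$$
and Markov's inequality finishes the proof. ∎

### B. The cascade is large

Let $\Gamma=\prod_{j<k}W_jq_j=\prod_{j<k}(\sqrt{W_j}/2)$ be the expected number of active terminals in an amplifier.

**Lemma 4.** *We have $\log\Gamma=(1+o(1))\Phi/24.24$. With probability $1-o(1)$, $|\mathcal C(t_*)|\ge\Gamma r/4$.*

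*Proof.* The definitions give
$$k\log(1/\rho)=\frac\ell6+O(\log\ell),\qquad\log W_j=\frac\ell3+2j\log(1/\rho)+O(\log\ell).$$
Summing over $j$,
$$\log\Gamma=\frac k2\Big(\frac\ell3+\frac\ell6+O(\log\ell)\Big)=\frac{(1+o(1))\,\ell^2}{24\log(1/\rho)}.$$
This is the first claim, because $\log(1/\rho)=1.01\log(1/\theta)$.

In one amplifier, let $X_j$ count the active fans of level $j$, and let $X_k$ count the active terminals. Then $X_0=1$, and given $X_j$ the variable $X_{j+1}$ is $\mathrm{Bin}(X_jW_j,q_j)$. By the law of total variance,
$$\frac{\operatorname{Var}X_{j+1}}{(\mathbb EX_{j+1})^2}\le\frac{\operatorname{Var}X_j}{(\mathbb EX_j)^2}+\frac1{\mathbb EX_{j+1}}.$$
We have $\mathbb EX_j\ge(\sqrt{W_0}/2)^j$ and $W_0\to\infty$. Chebyshev's inequality therefore gives $X_k\ge\Gamma/2$ with probability $1-o(1)$.

Among the $10r$ core vertices infected by time $t_0$, at least $2r-1\ge r$ are ports. Condition on the core and select $r$ of these ports. Each selected amplifier is punctual and has at least $\Gamma/2$ active terminals with probability $1-o(1)$. By Markov's inequality, at least half of them have both properties with probability $1-o(1)$. Part 2 of Lemma 2 now gives the second claim. ∎

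### C. The cascade is hidden

Identify the $n$ copies with one another. Fix a realization $\xi\in\mathcal E$ of the clocks of one copy, including its tail. This fixes $t_*$. Let $P_v^\xi$ be the law of the signals up to time $t_*$ when the source is $v$, its copy has clocks $\xi$, and the labels are random. On $\mathcal E$ the cascade stays in $G_v$ up to time $t_*$, so the other clocks are irrelevant. Let $P_0$ be the law under which all signals are independent with law $Q^-$.

**Lemma 5.** *For every $\xi\in\mathcal E$, the likelihood ratio $\Lambda_v=dP_v^\xi/dP_0$ satisfies $E_0\Lambda_v^2\le\sqrt n$.*

*Proof.* A direct calculation gives
$$\sum_y\frac{Q^+(y)^2}{Q^-(y)}=1+\chi,\qquad\chi=\frac\kappa{\epsilon(1-\epsilon)}\le\frac{2\kappa}{\epsilon_0},$$
where the sum is over the common support. The ratio $\Lambda_v$ is the average over labelings of
$$\prod_{(y,t)\in\Omega}\frac{Q^+(Y_y(t))}{Q^-(Y_y(t))}.$$
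If $\Omega$ and $\Omega'$ arise from two independent labelings with the same clocks, it follows that
$$E_0\Lambda_v^2=\mathbb E(1+\chi)^{|\Omega\cap\Omega'|}.\tag{6}$$

For a port $x$, let $V_x$ be the number of fans in its amplifier that are active under both labelings. The variables $V_x$ are independent. Part 1 of Lemma 2 and the definition of $\mathcal E$ give
$$|\Omega\cap\Omega'|\le\frac1{\ell\kappa}\Big(M+C_1\sum_xV_x\Big).\tag{7}$$

The fans counted by $V_x$ form a branching process in which a fan of level $j<k-1$ has $\mathrm{Bin}(W_j,q_j^2)$ children. The offspring mean is $1/4$ at each of these levels. Fix $\alpha\in[0,1/2]$, and let $f_j$ be the moment generating function at $\alpha$ of the total progeny of a fan of level $j$, the fan itself included. Then $f_{k-1}=e^\alpha$. If $f_{j+1}\le e^{2\alpha}$, then
$$f_j=e^\alpha\big(1+q_j^2(f_{j+1}-1)\big)^{W_j}\le\exp\Big(\alpha+\frac{e^{2\alpha}-1}4\Big)\le e^{2\alpha}.$$
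By induction, $\mathbb Ee^{\alpha V_x}\le e^{2\alpha}$.

Apply this with $\alpha=C_1\chi/(\ell\kappa)=O(1/\ell)$. By (6) and (7), $E_0\Lambda_v^2\le e^{O(M/\ell)}$. This is at most $\sqrt n$ for small $\kappa$, since $M\le50\log n$. ∎

*Proof of Theorem 1.* Choose the source uniformly from $U$ and choose the labels at random. Fix $\xi\in\mathcal E$, and let $F_v=\{T\le t_*,\ \hat v\in G_v\}$. These events are disjoint. They are determined by the signals up to time $t_*$ and by the procedure's own randomness, which does not affect $\Lambda_v$. Lemma 5 and two applications of the Cauchy–Schwarz inequality give
$$\frac1n\sum_{v\in U}P_v^\xi(F_v)\le\frac{n^{1/4}}n\sum_{v\in U}\sqrt{P_0(F_v)}\le n^{-1/4}.$$

Suppose that $\mathcal E$ holds and that $|\mathcal C(t_*)|\ge\Gamma r/4$. If $|\mathcal C(T)|<\Gamma r/4$, then $T\le t_*$. If in addition $\mathrm{dist}(\hat v,\mathcal C(T))\le d(1+T)$, then the condition on the tail in $\mathcal E$ forces $\hat v\in G_{v^*}$. By Lemmas 3 and 4,
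$$\mathbb P\Big(\mathrm{dist}(\hat v,\mathcal C(T))\le d(1+T),\ |\mathcal C(T)|<\Gamma r/4\Big)\le n^{-1/4}+o(1).\tag{8}$$
This bound holds on average over sources and labelings, so it holds for some fixed source and labeling. Finally, Lemma 4 gives $\Gamma r/4>e^{\Phi/25}\log n$ for small $\kappa$. ∎

*Proof of Corollary 3.* Let $p\to0$, take $d=1$ and $n=\lceil1/\kappa\rceil$, and replace the ray by a path on $n$ vertices. The proof of (8) is unchanged, and its right-hand side is now $o(1)$. Since $\prod_jW_j=4^k\Gamma^2$, equation (4) shows that the graph has $\nu=\Gamma^2e^{O(\ell)}$ vertices. As $\log\Gamma=\Theta(\ell^2)$, we obtain $\Gamma=\nu^{1/2-o(1)}$ and $\log(1/p)=\Theta(\sqrt{\log\nu})$. ∎

## Appendix B. Properties of Blocks

In this appendix and the next, $K$ exceeds any required constant, which we arrange by increasing $C_0$ in (2). Put
$$\bar\lambda=(1+\eta)b,\qquad z=\sqrt{\frac{7\log K}a},\qquad c_0=\frac1{e\bar\lambda\Delta^7}.$$

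Consider a pair $(H,x)$ with kernel $S$ and block $B$, and let $m=\max_{i<K}m_i$. We define two times using the true rates. The *fill time* $t_{\rm fill}$ is the maximum, over $y\in S$, of the least passage time from $x$ to $y$ inside $S$. The *exit time* $t_{\rm exit}$ is the least passage time of a path in $H$ from $x$ to a vertex outside $B$, and is infinite if there is no such path. Both depend only on the clocks of edges of $H$ with an endpoint in $B$.

Call the block *good* if
$$t_{\rm fill}\le(m+z)^2,\qquad t_{\rm exit}\ge\frac{(m-z)_+^2}{1+\eta},\qquad t_{\rm exit}\ge c_0h,\tag{9}$$
and *bad* otherwise.

**Lemma 6.** *For each fixed $(H,x)$, the block is bad with probability at most $K^{-5}$.*

*Proof.* Write $\xi_e=(\zeta_e^2+\zeta_e'^2)/2$ with independent standard Gaussians $\zeta_e,\zeta_e'$. For a fixed path, $(\sum_e\xi_e/\mu_e)^{1/2}$ is a Lipschitz function of these Gaussians with constant $(2a)^{-1/2}$. The same is true of a minimum over finitely many paths. An $L$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2L^2)}$ [13, Theorem 5.6]. Hence
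$$\mathbb P\Big(\Big|\sqrt{\tau_i^\circ(y)}-\mathbb E\sqrt{\tau_i^\circ(y)}\Big|>z\Big)\le2e^{-az^2}=2K^{-7}.$$

By (1), true passage times are at most nominal ones, so $t_{\rm fill}\le\max_i\tau_i^\circ(y_i)$. The first condition in (9) therefore fails with probability at most $2K^{-6}$.

Choose $i$ with $m_i=m$. A path that leaves $B$ must leave $S_i$, so (1) gives
$$t_{\rm exit}\ge\frac1{1+\eta}\min_{y\in\partial_HS_i}\tau_i^\circ(y).$$
There are at most $\Delta K$ such vertices $y$, and each satisfies $\mathbb E\sqrt{\tau_i^\circ(y)}\ge m$. The second condition thus fails with probability at most $2\Delta K^{-6}$.

Finally, a path that leaves $B$ has at least $h$ edges. There are at most $\Delta^h$ paths of $h$ edges starting at $x$. Each has passage time at most $c_0h$ with probability at most $(\bar\lambda c_0h)^h/h!\le\Delta^{-7h}$. The third condition fails with probability at most $\Delta^{-6h}\le\Delta^6K^{-6}$. The three bounds sum to at most $K^{-5}$. ∎

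The next lemma quantifies the time that a cascade loses when it leaves a good block without filling its kernel. For $s\ge0$, define the increasing function
$$\psi(s)=\min\{\theta s+4z\sqrt s,\ s-c_0h\}.$$

**Lemma 7.** *If a block is good and $0\le s<t_{\rm fill}$, then $s\le4K/a$ and $s-t_{\rm exit}\le\psi(s)$. Let $J$ be the number of iterations of $\psi$ needed to take $4K/a$ below zero. Then*
$$J\le\begin{cases}\dfrac{1.2\log K}{\log(1/\theta)}+O(1),&\eta>0,\\[2mm]\log_2\log K+O(1),&\eta=0.\end{cases}$$

*Proof.* Each $y_i$ is reached by an admissible path of at most $K$ edges, so Jensen's inequality gives $m\le\sqrt{K/a}$. Also $z\le\sqrt{K/a}$. Hence $s<(m+z)^2\le4K/a$.

Next, $m-z>\sqrt s-2z$, so $(m-z)_+^2\ge s-4z\sqrt s$. Since $1/(1+\eta)=1-\theta$, the second condition in (9) gives $s-t_{\rm exit}\le\theta s+4z\sqrt s$. The third gives $s-t_{\rm exit}\le s-c_0h$.

It remains to bound $J$. If $\eta>0$, then $\psi(s)\le\theta^{5/6}s$ whenever $s$ exceeds a suitable constant multiple of $z^2$. The iterates therefore reach $O(\log K)$ within $1.2\log K/\log(1/\theta)+O(1)$ steps.

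If $\eta=0$, each iteration replaces $s/(16z^2)$ by at most its square root. This ratio starts below $K$, so it is at most $e$ within $\lceil\log_2\log K\rceil$ steps. At that point $s=O(\log K)$.

In both cases $O(1)$ further steps suffice, because each one subtracts at least $c_0h$, which is of order $\log K$. ∎

## Appendix C. Proof of Theorem 2

We first show that there are few programs, and that with high probability all programs from the source have few bad blocks. We then show that on this event every sufficiently large cascade contains a test set.

**Lemma 8.** *There are at most $(eD)^R$ programs from each vertex. With probability at least $1-\delta$, every program from $v^*$ has at most $R/4$ bad blocks.*

*Proof.* Whenever a choice is made, the list has at most $RD$ entries. By the two rules, the number of programs from a given vertex is at most
$$\binom{RD}{2r}D^{R-2r}\le(2eJ)^{2r}D^R\le(eD)^R,$$
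where we used $R=4Jr$ and $2eJ\le e^{2J}$.

Fix a program. Whether its $i$-th block is bad depends only on edges of $H_i$ with an endpoint in $B_i$. None of these edges belongs to $H_{i+1}$, so the $R$ events are independent. By Lemma 6, more than $R/4$ of them occur with probability at most $2^RK^{-5R/4}$. A union bound over programs gives a failure probability of at most
$$(2eDK^{-5/4})^R=(4e\Delta K^{-1/4})^R\le\delta.\qquad∎$$

Put $N_0=(2D)^{2J}$ and $N=3RDN_0$.

**Lemma 9.** *On the event of Lemma 8, the set $\mathcal C(t)$ contains a test set whenever $|\mathcal C(t)|\ge N$.*

*Proof.* View $\mathcal C(t)$ as a tree rooted at $v^*$, in which the parent of a vertex is the neighbor that infected it. We use this tree to construct a program from $v^*$. The program may depend on the clocks, since Lemma 8 covers all programs simultaneously.

At step $i$, define the *weight* of an infected vertex $y$ of $H_i$ as the number of its descendants, itself included, whose tree path from $y$ lies in $H_i$. All other vertices and all blanks have weight zero. Weights never increase from one step to the next. A vertex of weight at least $K$ has a component of size at least $K$ in $H_i$.

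*Starting a phase.* Every infected vertex of $H_i$ is counted in the weight of some listed vertex. For $i=1$, that vertex is $v^*$. For $i>1$, the source has been deleted, so we may take the last deleted ancestor of the given vertex, say in $B_j$. The next vertex on the tree path lies in $\partial_{H_j}B_j$, so it is listed, and its weight counts the given vertex.

At most $2KR\le RD$ vertices have been deleted, and the list has at most $RD$ entries. Since $|\mathcal C(t)|\ge3RDN_0$, some entry has weight at least $N_0$. Choose the first such position. All earlier entries keep weight below $N_0$ from now on, and the chosen vertex is deleted at this step. Rule 1 is therefore satisfied.

*Continuing a phase.* Suppose that $x_i$ has weight at least $(2D)^j$ with $j\ge1$, and delete $B_i$. Each surviving vertex that was counted in the weight of $x_i$ is now counted in the weight of a descendant of $x_i$ in $\partial_{H_i}B_i$, whose tree path from $x_i$ lies in $H_i$. One of these descendants, say $x_i'$, has weight at least
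$$\frac{(2D)^j-2K}D\ge(2D)^{j-1}.$$
If the phase is not over, take $x_{i+1}=x_i'$. This obeys Rule 2. Since $N_0=(2D)^{2J}$, all $2J$ steps of the phase can be completed, and $x_i'$ exists and is infected even at the last step.

*Finding infected kernels.* Call $t-\tau_y$ the *age* of an infected vertex $y$. The tree path from $x_i$ to $x_i'$ lies in $H_i$ and leaves $B_i$, so
$$0\le\mathrm{age}(x_i')\le\mathrm{age}(x_i)-t_{\rm exit}(H_i,x_i).$$
In particular, ages do not increase during a phase.

If the kernel at step $i$ is not contained in $\mathcal C(t)$, then $\mathrm{age}(x_i)<t_{\rm fill}(H_i,x_i)$. If the block is also good, Lemma 7 gives
$$\mathrm{age}(x_i)\le4K/a,\qquad\mathrm{age}(x_i')\le\psi(\mathrm{age}(x_i)).$$
Since $\psi$ is increasing, $J$ such steps in one phase would produce a negative age. A phase with no fully infected kernel therefore has more than $J$ bad blocks.

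The program has at most $R/4=Jr$ bad blocks, so at most $r$ of its $2r$ phases are of this kind. The remaining phases supply $r$ fully infected kernels, whose union is the required test set. ∎

*Proof of Theorem 2.* Let $\sigma$ be the time at which the cascade reaches $N$ vertices. The graph is infinite and connected, so new infections occur at rate at least $a$, and $\mathbb E\sigma\le N/a$. They occur at rate at most $\Delta\bar\lambda|\mathcal C(t)|$, so the strong Markov property and comparison with a Yule process give $\mathbb E|\mathcal C(\sigma+1)|\le e^{\Delta\bar\lambda}N$. By Markov's inequality and Lemmas 8 and 9, with probability at least $1-3\delta$,
$$\sigma\le\frac N{a\delta},\qquad|\mathcal C(\lceil\sigma\rceil)|\le\frac{e^{\Delta\bar\lambda}N}\delta,\qquad\mathcal C(\lceil\sigma\rceil)\text{ contains a test set}.\tag{10}$$

Condition on a cascade satisfying (10). The signals are then independent and bounded by one in absolute value. Each has variance at most $p$ and mean $\pm p(1-2\epsilon)$, according to whether its vertex is infected. By Bernstein's inequality, the sum over a fixed test set at a fixed time deviates from its mean by at least $\delta p(1-2\epsilon)rK$ in a given direction with probability at most
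$$\pi=\exp(-\delta^2\kappa rK/4).$$
Thus a fully infected test set fails (3) with probability at most $\pi$. A test set in which more than a fraction $\delta$ of the vertices are uninfected has mean sum below $(1-2\delta)p(1-2\epsilon)rK$, so it satisfies (3) with probability at most $\pi$.

By Lemma 8 there are at most $n(2eD)^R$ test sets. Lemma 7 gives $J=O(\log K)$. The number of pairs consisting of a test set and an integer time at most $\lceil\sigma\rceil$ is therefore at most
$$\Big(\frac N{a\delta}+2\Big)n(2eD)^R\le\exp(C_2r\log^2K),$$
where $C_2$ does not depend on $C_0$. By (2),
$$\kappa K\ge C_0(1+\ell)^2,\qquad\log K\le(3+\log(2C_0))(1+\ell).$$
For large $C_0$, it follows that $\pi\exp(C_2r\log^2K)\le\delta$.

Hence, with conditional probability at least $1-2\delta$, the procedure stops by time $\lceil\sigma\rceil$ and selects a test set in which at most a fraction $\delta$ of the vertices are uninfected. The output is then infected with probability at least $1-\delta$. In total, with probability at least $1-6\delta$,
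$$\hat v\in\mathcal C(T),\qquad|\mathcal C(T)|\le e^{\Delta\bar\lambda}N/\delta.$$

It remains to estimate $N=12JrD(2D)^{2J}$. We have
$$\log(N/r)=2J\log K+O(J+\log K),\qquad\log K=(1+o(1))\ell.$$
By Lemma 7, $\log(N/r)$ is at most $(2.4+o(1))\Phi$ when $\eta>0$, and at most $(2/\log2+o(1))\,\ell\log\ell$ when $\eta=0$. Both leading constants are less than $3$. When $\kappa$ is bounded away from zero, $N/r$ is bounded by a constant. Since $r\le3\log n$, the theorem follows. ∎
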